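# The Eater and the Mover Game with Many Goals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the game of Rostobaya et al., in which a Mover travels to a privately known goal while an Eater depletes the candidate goals and optimizes for the worst case. Their equilibrium covers two goals on an obstacle-free grid. Letting the Eater divide its consumption freely, we construct an equilibrium in deterministic state-feedback strategies for any number of goals, on any locally finite directed graph with positive integer lengths in which the goals remain reachable. All deterministic equilibria give the Eater the same payoff. We express this payoff through Steiner trees for up to three goals, and compute it on finite graphs in polynomial time for up to four. With five goals, computing it exactly is PSPACE-hard, even on undirected graphs with unit lengths. The same threshold holds when the goal is drawn from a known prior.

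## I. Introduction

An agent that moves in view of an opponent gives away information about its destination. Work on deceptive motion often measures this leak against a prescribed model of the observer [4], [5]. Rostobaya, Guan, Berneburg, Dorothy and Shishika [1] instead made the observer a player, who consumes resources at the candidate goals. Their main theorem gives an equilibrium for two goals on $\mathbb Z^2$. They left open the cases of more goals and of a prior on the goal.

The closest later result [2] solves the version with a prior on weighted directed graphs, using randomized strategies, but only for two types of Mover. It also lets the two types use different edges, which we do not consider. Several goals are treated in [3], for a related game in which the allocating player is the informed one. The linear program there grows exponentially with the horizon.

The contributions of this work are: (i) a deterministic equilibrium, in the sense of [1], for any number of goals on general graphs; (ii) a formula for the Eater's payoff for up to three goals, and a polynomial algorithm for four; and (iii) a proof that exact computation is PSPACE-hard for five. Unless P = PSPACE, four is therefore the largest number of goals for which the payoff can be computed exactly in polynomial time.

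Several of our tools are borrowed. Describing an uninformed player by the payoff vectors it can guarantee is classical [6]. Our dual program is the group Steiner relaxation of [7] on the tree of paths; see also [8]. The Mover's feedback adapts the method of conditional expectations [9], and our recursion is modeled on [10]. The hardness proof uses the standard lifting of numbers to a parabola. It starts from subset-sum games [11], [12], which have also been used for games with vector-weighted edges [13].

## II. Problem Formulation

The game is played on a directed graph, possibly infinite, with finite out-degrees and positive integer lengths $w(p,q)$. An undirected edge stands for two opposite edges. There are $k$ goals $g_1,\dots,g_k$, each reachable from every vertex. The Mover has *type* $i$ if its true goal is $g_i$.

We write $d(p,q)$ for distance, $d_i(p)=d(p,g_i)$ and $[k]=\{1,\dots,k\}$. The vector $1_S$ is the indicator of $S\subseteq[k]$, with $e_i=1_{\{i\}}$ and $\mathbf 1=1_{[k]}$. Both $\|\cdot\|$ and $\operatorname{dist}$ refer to the maximum norm.

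*States:* A state $(p,b)$ consists of the Mover's position and the consumption vector $b\in\mathbb R^k_{\ge0}$. The initial state is $(s,b^0)$.

*Actions:* The Mover takes an edge $(p,q)$. The Eater then picks $a\in\mathbb R^k_{\ge0}$ with $\sum_i a_i=w(p,q)$, and the state becomes $(q,b+a)$. Corollary 1 recovers the smaller action set of [1].

*Terminal condition:* Play ends when the Mover first reaches its true goal.

*Information structure:* Both players know the instance and see all past actions. Only the Mover knows its type.

*Strategy sets:* Strategies $\pi^E$ and $\pi^M=(\pi^M_1,\dots,\pi^M_k)$ are deterministic and may use the whole history. A strategy is *Markov* if, as in [1], it uses only the state and, for the Eater, the latest move.

*Objective functions:* Type $i$ minimizes $J_i(\pi^M_i,\pi^E)$, the final value of $b_i$, taken to be $+\infty$ if it never arrives. The Eater maximizes $J^E=\min_iJ_i$.

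**Definition 1** (following [1]). A pair $(\pi^{M*},\pi^{E*})$ is an *equilibrium* if, for all $i$, $\pi^M_i$ and $\pi^E$,
$$J_i(\pi_i^{M*},\pi^{E*})\le J_i(\pi^M_i,\pi^{E*}),\qquad J^E(\pi^{M*},\pi^{E*})\ge J^E(\pi^{M*},\pi^E).$$

## III. Main Results

### A. Preliminary Analysis

An Eater strategy assigns an action $a(h)$ to each nontrivial walk $h$ from the starting vertex. We write $h\preceq P$ if $h$ is a nontrivial prefix of $P$, and $w(h)$ for the length of the last edge of $h$.

**Definition 2 (Guarantees).** The set $W(p)$ consists of the $\xi\in\mathbb R^k$ for which some assignment satisfies
$$\sum_{h\preceq P}a_i(h)\ge\xi_i\quad\text{for all $i$ and all walks $P$ from $p$ to $g_i$.}\tag{1}$$

This set is closed downward, and its elements satisfy $\xi_i\le d_i(p)$. If $\xi\in W(p)$ and $(p,q)$ is an edge, then the action $a$ assigned to that edge satisfies $\xi-a\in W(q)$.

**Definition 3 (Flows).** A *flow* from $p$ is a finite list of triples $(i,P,z)$, where $P$ is a walk from $p$ to $g_i$ and $z>0$ is a weight. Its *mass* $\mu\in\mathbb R^k_{\ge0}$ records the total weight of each type. The vector $\mu(h)$ is the mass of the walks with prefix $h$. The *cost* of the flow is $\sum_hw(h)\|\mu(h)\|$, and $F(p,\mu)$ is the infimum of the cost over flows of mass $\mu$.

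Every flow and every assignment satisfy
$$\sum_{(i,P,z)}z\sum_{h\preceq P}a_i(h)=\sum_h\mu(h)\cdot a(h)\le\text{cost}.\tag{2}$$

**Lemma 1 (Duality).** *The set $W(p)$ is a polyhedron, and $F(p,\mu)=\max_{\xi\in W(p)}\mu\cdot\xi$ for all $\mu\ge0$. Some flow on simple paths attains $F(p,\mu)$.*

*Proof.* Let $D=\sum_id_i(p)$. We first show that it suffices to impose (1) on walks with at most $D$ edges. These include the shortest paths, so they already force $\xi_i\le d_i(p)$.

Given an assignment for these walks, modify it as follows. Give each goal its prescribed amount, capped at what it still lacks to reach $\xi_i$. Spend the rest on goals that are still short, overshooting only when none is. Then (1) still holds on the short walks. After $D$ edges no goal is short, so (1) holds on all walks.

Thus $W(p)$ is the projection of a finite linear system. The dual of maximizing $\mu\cdot\xi$ over this system is to minimize the cost of a flow of mass $\mu$ on walks with at most $D$ edges. Strong duality and (2) give the formula and an optimal flow.

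Finally, suppose that a walk of the flow has prefixes $h$ (possibly trivial) and $h'$, with $h'$ longer, that end at the same vertex. Replace every walk $h'\gamma$ of the flow by $h\gamma$. This removes mass from some prefixes and merges others that have the same last edge. The norm is monotone and subadditive, so the cost does not rise. The list now has fewer edges in total, so repeating the step ends with simple paths. ∎

Let $V$ be the largest level that the Eater can guarantee at all goals. By Lemma 1, with $\Delta$ the probability simplex,
$$V=\max\{\theta:\theta\mathbf 1-b^0\in W(s)\}=\min_{\lambda\in\Delta}\big[\lambda\cdot b^0+F(s,\lambda)\big].\tag{3}$$

### B. Equilibrium Strategies and Outcome

Fix a Pareto-maximal vector $J^*\in b^0+W(s)$ with $\min_iJ^*_i=V$. One is obtained by maximizing the coordinate sum over the compact set $\{J\in b^0+W(s):J\ge V\mathbf 1\}$. Call a state $(p,b)$ *safe* if $J^*-b\in W(p)$.

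**The Eater's strategy $\pi^{E*}$:** After a move from a safe state, choose an action that makes the new state safe. Otherwise choose any action.

For the Mover, fix a minimizer $\lambda$ in (3) and an optimal flow of mass $\lambda$ on simple paths. The prefixes of these paths form a rooted tree. For each triple $(i,P,z)$, attach below $P$ a leaf of mass $ze_i$ and length $0$, called a *stop of type $i$*.

Order the nodes in depth-first preorder. Call the last leaf and its ancestors *main*. Every node that comes after a main node is a descendant of it.

For a non-root node $h$, let $C(h)$ be the sum of $w(h')\|\mu(h')\|$ over $h$ and its descendants $h'$. Define the *excess*
$$E(h,b)=\mu(h)\cdot(b-V\mathbf 1)+C(h).$$
The node $h$ is *eligible* at $(p,b)$ if its parent ends at $p$ and either $E(h,b)<0$, or $h$ is main and $E(h,b)=0$.

Each type also has a default path $P_i$.

- If $\lambda_i>0$, then $P_i$ is the path of the last stop of type $i$.
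- If $\lambda_i=0$, Pareto-maximality gives an inequality of $W(s)$ that is tight at $J^*-b^0$ and whose normal $\mu\ge0$ has $\mu_i>0$. Take for $P_i$ any type-$i$ path of an optimal flow of mass $\mu$ on simple paths.

**The Mover's strategy $\pi_i^{M*}$:** If the last eligible node exists, is not a stop, and has negative excess, take its last edge. Otherwise take the edge of $P_i$ that leaves the current position, or follow a shortest path to $g_i$ if the position is not on $P_i$.

**Theorem 1 (Equilibrium).** *In every instance of Section II, the Markov strategies $\pi^{M*}$ and $\pi^{E*}$ built for its initial state form an equilibrium with outcome $J^*$. Every equilibrium gives the Eater the payoff $V$.*

*Proof.* Step I: Against $\pi^{E*}$, type $i$ obtains $J^*_i$ and cannot do better (Lemma 2).

Step II: Against $\pi^{M*}$, the Eater cannot exceed $V$ (Lemma 3).

Step III: Let $J$ be the outcome of any equilibrium. The Eater could switch to $\pi^{E*}$, so $\min_iJ_i\ge V$. No walk to $g_i$ gives type $i$ less than $J_i$. Hence $J-b^0\in W(s)$, and so $\min_iJ_i\le V$. ∎

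Let $\tau(p,S)$ be the least length of a tree directed away from $p$ that contains $g_i$ for all $i\in S$. Put $L(p,S)=\tau(p,S)$ for $|S|\le2$, and
$$L(p,[3])=\min\Big\{\tau(p,[3]),\ \min_q\Big[d(p,q)+\tfrac12\sum_{|A|=2}\tau(q,A)\Big]\Big\}.$$
For $k\le4$, let $\mathcal R_t$ consist of the nonzero $0/1$ vectors and, when $k=4$, also of the vectors $c\mathbf 1+1_S$ with $|S|=3$ and $c\in\{1,\dots,t\}$.

**Theorem 2 (Outcome).** *If $k\le3$, then*
$$V=\min_{\emptyset\ne S\subseteq[k]}\frac{1_S\cdot b^0+L(s,S)}{|S|}.\tag{4}$$
*If $k=4$ and the graph has $n$ vertices, then $V=\min_{r\in\mathcal R_n}\big(r\cdot b^0+F(s,r)\big)/\|r\|_1$.*

**Theorem 3 (Complexity).** *Let the graph be finite, and let all data be rational and written in binary.*

*(a) For $k\le4$, the payoff $V$ can be computed in polynomial time.*

*(b) For each fixed $k\ge5$, deciding whether $V\le\beta$ for a given $\beta$ is PSPACE-hard, even on undirected graphs with unit lengths.*

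Theorems 2 and 3(a) are proved in Section V, and Theorem 3(b) in Section VI.

**Corollary 1 (Fixed Paths).** *Let $k=2$, or let $k=3$ and the graph be $\mathbb Z^2$. Then (4) holds with $L=\tau$, and in some equilibrium every type follows a fixed path. If $k=2$, all lengths are $1$ and $b^0$ is integral, the Eater needs only the actions $(1,0)$, $(0,1)$ and $(\frac12,\frac12)$.*

*Proof.* On the grid, sort the abscissae of $q,g_1,g_2,g_3$. Let $X$ be their range and $X'$ their middle gap, and define $Y,Y'$ likewise for the ordinates. A straight trunk at a median coordinate, with perpendicular branches, gives $\tau(q,[3])\le X+Y+\min\{X',Y'\}$.

Of the three trees joining $q$ to a pair of goals, all cross each middle gap and at least two cross each outer gap. Therefore
$$\tfrac12\sum_{|A|=2}\tau(q,A)\ge X+Y+\tfrac12(X'+Y')\ge\tau(q,[3]),$$
and so $L=\tau$.

Let $S$ minimize (4). Take $\lambda=1_S/|S|$ and the flow along an optimal tree, and let each type always follow $P_i$. Play against $\pi^{E*}$ is as in Lemma 2. By (2), every Eater strategy gives $\sum_{i\in S}J_i\le|S|V$, so this is an equilibrium.

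For $k=2$, Section V and Lemma 1 give $W(p)=\{\xi:\xi_1\le d_1(p),\ \xi_2\le d_2(p),\ \xi_1+\xi_2\le\tau(p,[2])\}$. Hence $J^*$ is half-integral. After any move from a half-integral safe state, the safe actions form an interval with half-integral endpoints. ∎

For two goals on the grid, $\tau(s,[2])=d_1(s)+d_2(s)-n^a$, where $n^a$ counts the ambiguous moves of [1]. With $c_i=b^0_i+d_i(s)$, formula (4) becomes $\min\{c_1,c_2,(c_1+c_2-n^a)/2\}$, the payoff found there.

**Corollary 2 (Known Prior).** *Suppose the type is drawn from a known prior $\lambda$, the players may randomize, and the payoff is the expected consumption at the true goal. This zero-sum game has value $\lambda\cdot b^0+F(s,\lambda)$, and Theorem 3 holds for that value.*

*Proof.* The Eater secures the value by guaranteeing a maximizer from Lemma 1. The Mover secures it, by (2), if type $i$ draws its path from an optimal flow with probabilities $z/\lambda_i$. The complexity claims are proved together with Theorem 3. ∎

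## IV. Proof of Equilibrium

### A. Mover's Strategy

**Lemma 2.** *Against $\pi^{E*}$, every strategy of type $i$ gives $J_i\ge J_i^*$, and $\pi_i^{M*}$ gives equality.*

*Proof.* The initial state is safe, and $\pi^{E*}$ preserves safety. At a safe state $(g_i,b)$ we have $J_i^*-b_i\le d_i(g_i)=0$. This proves the inequality.

Let $(p,b)$ be safe, and let the parent of $h$ end at $p$. The paths through $h$, started at that parent, form a flow from $p$ of mass $\mu(h)$ and cost $C(h)$. By Lemma 1,
$$C(h)\ge\mu(h)\cdot(J^*-b)\ge\mu(h)\cdot(V\mathbf 1-b).$$
So no eligible node has negative excess, and type $i$ follows $P_i$.

The path $P_i$ belongs to a flow of some mass $\mu$ whose cost is $\mu\cdot(J^*-b^0)$. If $\lambda_i=0$, this holds by construction. Otherwise it follows from $V\le\lambda\cdot J^*\le\lambda\cdot b^0+F(s,\lambda)=V$.

On each type-$j$ path of that flow, $\pi^{E*}$ consumes at least $J_j^*-b^0_j$ from $g_j$. By (2), all these inequalities are equalities. ∎

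### B. Eater's Strategy

**Lemma 3.** *Every $\pi^E$ satisfies $J^E(\pi^{M*},\pi^E)\le V$.*

*Proof.* We build a walk against $\pi^E$. While the last eligible node is not a stop, take its last edge and let $\pi^E$ respond.

Initially, the excesses of the children of the root sum to $\lambda\cdot b^0-V+F(s,\lambda)=0$. Either one of them is negative, or all vanish, including that of the main child. In both cases a child is eligible.

Suppose that $h$ is selected and the Eater responds with $a$. The masses of the children of $h$ sum to $\mu(h)$, so
$$\sum_{h'\text{ child of }h}E(h',b+a)=E(h,b)+\mu(h)\cdot a-w(h)\|\mu(h)\|\le E(h,b).$$
If $E(h,b)<0$, some child has negative excess. If $E(h,b)=0$, then $h$ is main, and we argue as at the root. So a child of $h$ is eligible at the new state.

The selected nodes therefore advance strictly in preorder, and the walk ends at an eligible stop, say of type $i$. At that moment the position is $g_i$ and the excess is $z(b_i-V)\le0$.

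It remains to show that type $i$ follows this walk until it first reaches $g_i$. It takes each step with negative excess by definition. A step with zero excess selects a main node $h$. The last stop of type $i$ comes after $h$ and thus descends from it, so $h$ is a prefix of $P_i$. Since $P_i$ is simple, the default move is the last edge of $h$.

Consumption never decreases, so $J_i\le V$. ∎

## V. Outcome for at Most Four Goals

### A. Generating Vectors

Put $F_0(p,\mu)=\sum_i\mu_id_i(p)$ and
$$F_{t+1}(p,\mu)=\min\Big\{F_0(p,\mu^0)+\sum_q\big[w(p,q)\|\mu^q\|+F_t(q,\mu^q)\big]\Big\}.\tag{5}$$
Here $q$ ranges over the out-neighbors of $p$, and the minimum is over nonnegative decompositions $\mu=\mu^0+\sum_q\mu^q$.

Combining flows shows that $F\le F_t$. Splitting a flow by first edges shows that $F_t$ is at most the cost of any flow whose walks have at most $t$ edges. By Lemma 1 and its proof, $F(p,\cdot)=F_t(p,\cdot)$ once $t\ge\sum_id_i(p)$. On a graph with $n$ vertices, $t\ge n$ also suffices.

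Say that $f$ is *generated by* $\mathcal R$ if, for some costs $f_r\ge0$ and all $\mu\ge0$,
$$f(\mu)=\min\Big\{\sum_{r\in\mathcal R}\alpha_rf_r:\ \alpha\ge0,\ \sum_r\alpha_rr=\mu\Big\}.$$
Such an $f$ is sublinear, and one may take $f_r=f(r)$.

**Lemma 4.** *Let $k\le4$ and $w\ge0$. If $f$ is generated by $\mathcal R_t$, then $f+w\|\cdot\|$ is generated by $\mathcal R_{t+1}$.*

*Proof.* Write $\nu(\alpha)=\sum_r\alpha_rr$. Given $\mu$, take an optimal $\alpha$ for $f(\mu)$ and a largest coordinate $i$ of $\mu$. Decompose $\alpha$ into extreme rays of the pointed cone
$$\{\alpha'\ge0:\nu_i(\alpha')\ge\nu_j(\alpha')\text{ for all }j\}.$$
The images of the pieces sum to $\mu$, their norms sum to $\|\mu\|$, and their $f$-values sum to at most $f(\mu)$. It therefore suffices to show that the image $\nu$ of an extreme ray $\alpha$ is a multiple of a vector in $\mathcal R_{t+1}$.

Let $U$ be the support of $\alpha$, and let $M$ be the set of largest coordinates of $\nu$. By extremality, the multiples of $\alpha$ are the only real combinations of $U$ that are constant on $M$. If $|U|=1$ or $M=[k]$, we are done. Otherwise $|M|\in\{2,3\}$, and no $r\in U$ is constant on $M$.

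Write $r=c_r\mathbf 1+1_{S_r}$, where $c_r=0$ unless $|S_r|=3$. Modulo constants on $M$, the indicators of the sets $S_r\cap M$ form a minimal dependence with positive coefficients.

For $|M|=2$, the available vectors are two opposite ones. For $|M|=3$, they are the vertices of a regular hexagon, whose positive minimal dependences are the opposite pairs and the two equilateral triangles. In all cases the coefficients are equal, say to $1$, and two possibilities remain.

*Case 1: the sets $S_r\cap M$ partition $M$.* Then $\sum_r1_{S_r}$ equals $1$ on $M$. It is strictly smaller off $M$, and so vanishes there. Each $S_r$ is thus a proper subset of $M$, each $c_r$ is $0$, and $\nu=1_M$.

*Case 2: they are the three pairs in $M$.* Then $k=4$, and $\sum_r1_{S_r}$ equals $2$ on $M$. At most one $S_r$ contains the fourth index, and only that one can have $c_r>0$. So $\nu=2\cdot1_M$ or $\nu=(c_r+1)\mathbf 1+1_M\in\mathcal R_{t+1}$. ∎

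### B. Proofs of Theorems 2 and 3(a)

The linear function $F_0(p,\cdot)$ is generated by $\mathcal R_0$. By Lemma 4 and (5), $F_{t+1}(p,\cdot)$ is generated by $\mathcal R_{t+1}$, with costs
$$f_r=\min\Big\{F_0(p,r),\ \min_q\big[w(p,q)\|r\|+F_t(q,r)\big]\Big\}.\tag{6}$$
The minimum in (3) is therefore attained at a normalized generator. This proves Theorem 2 for $k=4$.

For $k\le3$ it remains to show that $F(p,1_S)=L(p,S)$. A tree gives a flow of cost $\tau(p,S)$. Moving together to $q$, and then sending weight $\frac12$ along each of the three pair trees, gives the other term of $L$. Hence $F(p,1_S)\le L(p,S)$.

Conversely, we show $F_t(p,1_S)\ge L(p,S)$ by induction, the case $t=0$ being clear. Since $L(p,A)\le w(p,q)+L(q,A)$, the cost (6) of $1_A$ is at least $L(p,A)$. The vertices of $\{\alpha\ge0:\sum_A\alpha_A1_A=1_S\}$ are the partitions of $S$ and, if $|S|=3$, the weights $\frac12$ on the three pairs. A partition costs at least $L(p,S)$ because $\tau(p,\cdot)$ is subadditive. So do the three pairs, by taking $q=p$ in the definition of $L$. This proves (4).

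For Theorem 3(a), compute $F_t(p,r)$ for all $t\le n$, all vertices $p$ and all $r\in\mathcal R_n$. By (6), each value is a linear program with $O(n)$ variables and at most four equations, which we solve by listing its bases.

Basis determinants are integers of absolute value at most $24(n+1)^4$. All denominators at stage $t$ therefore divide $\big((24(n+1)^4)!\big)^t$, which has polynomially many bits. Theorem 2 now gives $V$, and one further program gives $F(s,\lambda)$ for any prior. ∎

## VI. Hardness for Five Goals

A *subset-sum game* consists of a target $Z$ and a list of $N$ pairs of natural numbers, all in binary. A universal and an existential player alternate through the list, each openly choosing one number from the current pair. The existential player wins if the total is $Z$. Deciding whether it can force a win is PSPACE-complete [11, Sec. 3]. Adding $2$ to each number and $2N$ to $Z$, we may assume that all numbers are at least $2$.

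We first encode such a game by cones in $\mathbb R^5$, and then realize the cones in a graph.

### A. Circuits of Cones

For $\emptyset\ne M\subseteq[5]$, let $T_M=\{\mu\ge0:\mu_i=\|\mu\|\text{ for all }i\in M\}$. This is the cone generated by the $1_S$ with $S\supseteq M$.

A *circuit* is a finite acyclic network of gates. Each gate $v$ has a nonempty label $M(v)\subseteq[5]$ and a set of inputs, which are gates or unit vectors. A unit vector carries the ray that it spans. A gate carries the cone
$$K(v)=K^+(v)\cap T_{M(v)},$$
where $K^+(v)$ is the Minkowski sum of the cones of its inputs.

A *grading* assigns $\phi(v)\in\mathbb Z^5$ to each gate so that, whenever a gate $v$ is an input of $u$, the vector $\phi(u)-\phi(v)$ is nonnegative with support exactly $M(v)$.

**Lemma 5.** *From a subset-sum game one can compute in polynomial time a circuit with output gate $o$, a grading with polynomially bounded entries, an integer $B$, and nonzero integer vectors $\ell$ and $\mu^*\ge0$ with $\ell\cdot\mu^*=0$, such that:*

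1. *every $K(v)$ is generated by integer vectors with entries at most $B$;*
2. *$\ell\cdot\mu\ge0$ on $K(o)$, with equality only at multiples of $\mu^*$;*
3. *$\mu^*\in K(o)$ if and only if the existential player wins.*

*Proof. Step 1: rays.* A gate with label $S$ and inputs $e_i$, $i\in S$, carries the ray of $1_S$. A gate with label $\{1,2,3\}$ fed by the rays $(1,1,0,1,0)$, $(1,0,1,0,0)$ and $(0,1,1,0,0)$ forces equal coefficients, so it carries the ray of $(2,2,2,1,0)$. Permuting coordinates gives all rearrangements of this ray. We build a fresh copy of a ray each time it is used.

*Step 2: registers.* For $x,y\ge0$, let $\langle m,x,y\rangle$ be the vector with $m-x$ and $m-y$ in two designated positions and $m$ elsewhere. We call $x$ and $y$ *registers*. Their standard positions are 4 and 5.

Feed a gate with label $\{1,2,4\}$ by a cone of such vectors, a ray $r$ from the table below, and the ray $r'=(0,1,0,1,0)$. Equating coordinates 1, 2 and 4 of $\langle m,x,y\rangle+tr+t'r'$ determines $t$ and $t'$. The gate therefore applies a linear map to the cone, and moves the first register to position 3.

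| Operation | $r$ | $(t,t')$ | Result |
|---|---|---|---|
| tick | $(1,0,0,1,1)$ | $(x,x)$ | $\langle m+x,\ x,\ y\rangle$ |
| add | $(1,0,0,1,0)$ | $(x,x)$ | $\langle m+x,\ x,\ y+x\rangle$ |
| double | $(2,1,0,2,2)$ | $(x,x)$ | $\langle m+2x,\ 2x,\ y\rangle$ |
| halve | $(2,0,1,2,2)$ | $(x/2,x)$ | $\langle m+x,\ x/2,\ y\rangle$ |

By symmetry, each operation can act on either register and can move it to any of the three unoccupied positions.

*Step 3: translations.* For integers $a\ge0$ and $c\ge\max\{4,2a\}$, we realize
$$\langle m,x,y\rangle\mapsto\langle m+cx,\ x,\ y+ax\rangle\tag{7}$$
with $O(\log c)$ operations. Let $\rho\ge0$ be maximal with $2^{\rho+2}-4\le c-a$. Doubling $\rho$ times and then halving $\rho$ times restores $x$ and adds $(2^{\rho+2}-4)x$ to $m$.

Both $a$ and the remainder $c-a-(2^{\rho+2}-4)$ are below $2^{\rho+3}$. Write each as a sum of powers $2^j$ with $j\le\rho$, using each power at most seven times. While the register holds $2^jx$, insert an add for each term $2^j$ of $a$, and a tick for each term $2^j$ of the remainder. This gives (7). At least two operations occur, so the register can finish in any position not occupied by the other register.

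For $a\ge2$, apply (7) to $x$ with coefficients $(2a,0)$, and then to $y$ with coefficients $(a^2,a)$. The resulting *chain* of gates computes
$$\Theta_a\langle m,x,y\rangle=\langle m+2ax+a^2y,\ x+ay,\ y\rangle.$$
On the slice $y=1$, it adds $a$ to $x$ and preserves $m-x^2$.

*Step 4: choices.* Start from the ray $\langle1,0,1\rangle=1_{\{1,2,3,4\}}$, and process the pairs from last to first. For a pair $\{a,a'\}$, feed the current cone into two chains that compute $\Theta_a$ and $\Theta_{a'}$.

If the pair is existential, let both chains finish in the standard positions, and join them by a gate with label $\{1,2,3\}$. This gate carries the sum of the two cones.

If the pair is universal, let both chains finish with $x$ in position 4, and with $y$ in positions 1 and 2 respectively. Join them and the ray $(2,2,1,2,0)$ by a gate with label $\{1,2,3\}$. For inputs $\langle m,x,y\rangle$ and $\langle m',x',y'\rangle$ and ray coefficient $t$, the first three coordinates of the sum are
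$$m+m'-y+2t,\qquad m+m'-y'+2t,\qquad m+m'+t.$$
They agree exactly when $y=y'=t$. The sum is then $\langle m+m'+y,\ x+x'-y,\ y\rangle$ in the standard positions. Its first register is nonnegative because $x\ge ay$.

Now apply add and then double to the register $y$, returning it to position 5. The result is
$$\langle m+m'+4y,\ x+x',\ 2y\rangle.$$

After each pair, the current cone is generated by its slice $y=1$, which we view in the $(x,m)$-plane. An existential pair takes the convex hull of the two transformed slices. A universal pair takes all midpoints of one point from each, and raises $m$ by 2.

*Step 5: the parabola.* Let $\gamma$ be one plus twice the number of universal pairs processed. We claim that the slice lies in $\{m\ge x^2+\gamma\}$, and meets the parabola exactly at the totals $x$ that the existential player can force on the processed pairs.

This holds at the start. Each $\Theta_a$ shifts the contact set by $a$. By strict convexity, a convex combination of points lies on the parabola only if all points with positive weight equal it. An existential pair therefore takes the union of the two shifted contact sets, and a universal pair takes their intersection. This proves the claim.

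With the final $\gamma$, put $\mu^*=\langle Z^2+\gamma,Z,1\rangle$. Define $\ell$ by $\ell\cdot\mu=m-2Zx+(Z^2-\gamma)y$, where $m=\mu_1$, $x=\mu_1-\mu_4$ and $y=\mu_1-\mu_5$. On the slice,
$$\ell\cdot\mu=(m-x^2-\gamma)+(x-Z)^2.$$
This gives properties 2 and 3.

*Step 6: sizes and grading.* Keep generators normalized to $y=1$ at both ends of each chain. Apart from the fixed rays, each generator at a gate is then the image of one input generator, or of the average of two, under a map with bounded half-integral coefficients. Bit lengths grow by $O(1)$ per gate, which gives property 1.

For the grading, first set $\phi(u)-\phi(v)=1_{M(v)}$ on every connection. The only possible conflict is between the two chains of a pair, whose differences must have equal sums. In each chain both registers move at least twice, so every index occurs in some label. For each index, we can thus raise one entry on the chain with the smaller sum until the sums agree. All entries stay polynomially bounded. ∎

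### B. From Circuits to Graphs

**Lemma 6.** *From the circuit of Lemma 5 one can compute in polynomial time a connected undirected graph with unit lengths and five goals, a vertex $s$, an integer vector $\phi(s)$ and an integer $\kappa\ge1$ with the following property. The function $\Sigma(\mu)=F(s,\mu)-\phi(s)\cdot\mu$ vanishes on $K(o)$, and*
$$\operatorname{dist}(\mu,K(o))\le\kappa\,\Sigma(\mu)\quad\text{for all }\mu\ge0.$$

*Proof.* The vertices are the gates, the five goals, and a vertex $s$, which we treat as having the single input $o$. Put $\phi(s)=\phi(o)+1_{M(o)}$. Shift $\phi$ so that all its entries lie in $[4Q,5Q-1]$, for a polynomially bounded integer $Q$. Put $\phi(g_i)=5Q(\mathbf 1-e_i)$.

Join $u$ to each input gate $v$ by an edge of length $\|\phi(u)-\phi(v)\|_1$. If $e_i$ is an input of $u$, join $u$ to $g_i$ by an edge of length $\phi_i(u)$. Subdividing into unit edges keeps the size polynomial. It does not change the cost of flows on simple paths, so by Lemma 1 we may work in the weighted graph.

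Consider a flow of mass $\mu$ from $s$. For a prefix $h$ with last edge $(u,v)$, define its *slack*
$$\sigma(h)=w(u,v)\|\mu(h)\|-(\phi(u)-\phi(v))\cdot\mu(h).$$
Since $\phi_i(g_i)=0$, telescoping shows that the slacks sum to the cost minus $\phi(s)\cdot\mu$. With $\nu=\mu(h)$, there are four kinds of steps.

- *Forward, from $u$ to an input gate $v$.* Here $\sigma=\sum_i(\phi_i(u)-\phi_i(v))(\|\nu\|-\nu_i)$. This vanishes on $T_{M(v)}$ and is at least $\operatorname{dist}(\nu,T_{M(v)})$.
- *Backward along such an edge.* Here $\sigma\ge\|\nu\|$.
- *Into $g_i$.* Here $\sigma\ge\sum_{j\ne i}\nu_j$, and $\sigma=0$ on the ray of $e_i$.
- *Out of a goal.* Here $\sigma\ge(w-4Q)\|\nu\|\ge0$.

All slacks are nonnegative, so $\Sigma\ge0$. If $\mu\in K(o)$, decomposing $\mu$ gate by gate gives a flow with no slack, so $\Sigma(\mu)=0$.

For the error bound we use Hoffman's inequality in the following form [14, Thm. 10.5]. If an integer matrix $A$ has five columns and all its subdeterminants are at most $\delta$ in absolute value, then
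$$\operatorname{dist}(\nu,\{\xi:A\xi\le0\})\le5\delta\|(A\nu)^+\|.$$
By Cramer's rule, $K^+(v)$ and $T_{M(v)}$ are defined by integer inequalities with coefficients at most $24B^4$ in absolute value. Stacking the two systems gives, with $R=(2B)^{c_0}$ for an absolute positive integer $c_0$,
$$\operatorname{dist}(\nu,K(v))\le R\big[\operatorname{dist}(\nu,K^+(v))+\operatorname{dist}(\nu,T_{M(v)})\big].\tag{8}$$

Let the height of $v$ be the largest number of gates on a forward path from $v$. Suppose that $h$ enters a gate $v$ of height $j$ by a forward step, and let $\bar\sigma(h)$ be the total slack of $h$ and its extensions. We claim that
$$\operatorname{dist}(\mu(h),K(v))\le R^j\bar\sigma(h).$$
No walk ends at a gate, so $\mu(h)$ is the sum of $\mu(h')$ over the one-step extensions $h'$. For a forward step, induction puts $\mu(h')$ within $R^{j-1}\bar\sigma(h')$ of the input's cone. For a step into $g_i$, it is within $\sigma(h')$ of the ray of $e_i$. For a backward step, it is within $\sigma(h')$ of $0$. Hence
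$$\operatorname{dist}(\mu(h),K^+(v))\le R^{j-1}\big(\bar\sigma(h)-\sigma(h)\big),$$
and (8) proves the claim.

Every walk from $s$ begins with the edge $(s,o)$. Applying the claim to an optimal flow proves the lemma, with $\kappa=R^{j}$ for the height $j$ of $o$. ∎

### C. Proof of Theorem 3(b)

Put $\varepsilon=1/(2\kappa\|\ell\|_1)$, $\beta=\|\phi(s)\|+1$ and $b^0=\beta\mathbf 1-\phi(s)+\varepsilon\ell\ge0$. By (3),
$$V-\beta=\min_{\lambda\in\Delta}\big[\Sigma(\lambda)+\varepsilon\,\ell\cdot\lambda\big].$$
Since $\ell$ is nonnegative on $K(o)$, Lemma 6 gives $\ell\cdot\lambda\ge-\|\ell\|_1\kappa\,\Sigma(\lambda)$. The bracket is therefore at least $\Sigma(\lambda)/2\ge0$. It vanishes exactly when $\lambda\in K(o)$ and $\ell\cdot\lambda=0$. By Lemma 5, $V\le\beta$ if and only if the existential player wins.

For the game with a prior, take $b^0=0$ and $\lambda=\mu^*/\|\mu^*\|_1$. Its value is at most $\phi(s)\cdot\lambda$ if and only if $\mu^*\in K(o)$.

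For $k>5$, attach the extra goals as pendant vertices. Give them initial consumption $\beta+1$ in the first game and prior $0$ in the second. Neither answer changes. ∎

## VII. Numerical Illustration

This section shows that, away from the grid, three goals can already force the Mover to react to the Eater. Join $s$ to a vertex $c$, join $c$ to three hubs $h_{12},h_{13},h_{23}$, and join each $h_{ij}$ to $g_i$ and $g_j$. All edges are undirected with unit length, and $b^0=0$.

Here $\tau(s,S)$ equals $3$, $4$ and $6$ for $|S|=1,2,3$. Also $L(s,[3])=11/2$, attained at $q=c$. By (4), $V=11/6$.

*Mover with fixed paths:* For any choice of walks, those of the types in $S$ have at least $\tau(s,S)\ge2|S|$ distinct nontrivial prefixes. By Hall's theorem, the Eater can reserve two prefixes for each type, and so obtains $2>V$. No equilibrium uses fixed paths.

*Mover with feedback:* After the Eater's first action, let the Mover head for the hub of the two least consumed goals $g_i,g_j$, and then for its own goal. Then $J_i+J_j\le\frac23+1+2$, which holds the Eater to $11/6$.

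## VIII. Conclusion

When consumption is freely divisible, the Eater and the Mover game has a deterministic Markov equilibrium for any number of goals on the graphs of Section II. On finite graphs, the Eater's payoff is computable in polynomial time for up to four goals and is PSPACE-hard to compute from five on.

Our equilibrium is built for a given initial state and, as in [1], is tested against deterministic deviations. The hardness proof sets the initial consumption with exponentially fine precision, so it does not rule out efficient approximation. We leave open whether the five-goal problem lies in PSPACE, and whether it remains hard on planar graphs.
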